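# Optimal Safety–Efficiency Exponent of Threshold Switching for Single-Input Linear-Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The switching strategy of Lu and Mo protects a partially observed linear-Gaussian system by falling back from an uncertified controller when its input is too far from that of a stabilizing one. Raising the threshold lowers the performance loss and raises the worst-case cost. For single-input plants, we determine the best exponential trade-off over all thresholds, dwell times and stable realizations of the two control laws. Suppose the expected average cost must stay below $S$ for every linear primary controller and every horizon. Then the least loss with an optimal primary controller is $\exp(-(E+o(1))S)$ as $S\to\infty$, and we give a variational formula for $E$. If the fallback costs $\Delta>0$ more than the optimal controller, then $1/(2\Delta)\le E\le\pi^2/(16\Delta)$, regardless of plant order and stability margins. Both constants are sharp. With $m$ inputs and a generic fallback, the exponent is at most $(m+1)/(2\Delta)$, and some plants achieve $m/(2\Delta)$.

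## 1. Introduction

Lu and Mo (2022c) combine an uncertified *primary* controller with a stabilizing *fallback* controller. Whenever the two proposed inputs differ by at least $M$, the fallback takes over for $t$ steps. They prove that the linear-quadratic (LQ) cost is $\mathcal O(M^2)$ for every primary. They also prove that a stabilizing primary loses only $\mathcal O(t^{1/4}\exp(-cM^2))$ when $t$ is large enough. For fixed $t$, a guaranteed worst-case cost $S$ thus comes with a loss of at most $\exp(-c'S)$. The constant $c'$ deteriorates with the order of the system and with the contraction rates and condition numbers of two Lyapunov functions.

This paper asks how large $c'$ can be. Sharpening the two estimates separately does not settle the question, because the controllers are dynamic and are driven by the input actually applied. A control law then has many realizations, which agree while it is in control and differ after it has been overruled. The realization changes the signal that is compared with $M$, and hence both guarantees.

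Let $\Delta>0$ be the excess cost of the fallback over the optimal controller. Our results are as follows.

1. For every dwell time, the worst expected average cost over linear primaries and horizons is $\Gamma M^2+\mathcal O(M)$, where $\Gamma$ is an amplitude-to-power gain. The lower bound uses a linear primary that starts from rest and exploits the switch to hold its amplitude just below $M$.
2. For a single input and an optimal primary, the best exponent over all designs is exactly $1/(2\Lambda)$, where $8\Delta/\pi^2\le\Lambda\le\Delta$. Both bounds on $\Lambda$ are sharp on every single-input plant.
3. In the same setting, an explicit Youla realization achieves $1/(2\Delta)$ with $t=1$. It is optimal exactly when a normalized spectrum associated with the fallback is that of a $\pm1$-valued process. The choice $u_0\equiv0$ for a stable plant can be worse by an unbounded factor.
4. For $m$ inputs and a generic fallback, the exponent is at most $(m+1)/(2\Delta)$. This is tight up to the factor $1+1/m$.

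The optimized realizations use a plant model, and their single-input exponent is robust to small model errors. If safety is required only of the long-run cost of stabilizing primaries, we determine the single-input exponent up to a factor of 7.

### Related works

**Switching safeguards.** Certified and uncertified controllers are combined by Wang and Janson (2021), Wintz et al. (2022) and Lu and Mo (2022a,b,c). The last three papers are closest to ours and give upper bounds for fixed controllers. More recent work studies identification of a matching controller (Sun and Jadbabaie, 2026) and regret for switched plants (Chekan et al., 2026). We know of no earlier matching lower bound on the trade-off considered here.

**Controller realizations.** The freedom to change a controller's response to being overruled underlies anti-windup design (Kothare et al., 1994). Hespanha and Morse (2002) use the Youla parametrization to obtain realizations that are stable under arbitrary switching. Our parametrization follows these ideas. Its optimization for the safety–efficiency trade-off is the new part.

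**Spectra of bounded signals.** Describing the covariances of $\pm1$-valued processes is a problem of McMillan (1955); see Lachièze-Rey (2013). We also use three classical devices: the fundamental amplitude $4/\pi$ of a square wave, the Cauchy–Schwarz argument for pre-emphasis filters (Costas, 1952), and rounding by normalized Gaussian vectors (Briët et al., 2010).

### Outline

Section 2 states the problem and parametrizes the realizations. Section 3 presents the results, Section 4 works out an example, and Section 5 concludes. Proofs are in the appendices.

### Notations

The Euclidean and induced norms are written $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $Z\sim\mathcal N(0,1)$. A *filter* is a formal series $f(\lambda)=\sum_{j\ge0}f_j\lambda^j$ with real matrix coefficients. It acts by $(fs)(k)=\sum_jf_js(k-j)$. Signals vanish at negative times unless they are called stationary. A filter is *stable* if it is rational with no pole in $|\lambda|\le1$, and *bistable* if its inverse is also stable. We write $f^\rho(\lambda)=f(\rho\lambda)$. Frequency integrals are over the circle $[-\pi,\pi)$.

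## 2. Problem Formulation and Proposed Realizations

Consider the plant
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+v(k),$$
with $u(k)\in\mathbb R^m$, $(A,B)$ controllable and $(A,C)$ observable. The noises are independent, white, centered and Gaussian, with covariances $W,V\succ0$. For $Q,R\succ0$, let
$$J_T=\frac1T\sum_{k=0}^{T-1}\mathbb E\big[x(k)^\top Qx(k)+u(k)^\top Ru(k)\big],\qquad J=\limsup_{T\to\infty}J_T.$$

The fallback ($i=0$) and the primary ($i=1$) have the form
$$z_i(k+1)=A_iz_i(k)+B_iu(k)+L_iy(k),\quad u_i(k)=K_iz_i(k),\quad z_i(0)=0,\tag{1}$$
of any finite order. The *law* of (1) is its transfer function from $y$ to $u$ when $u=u_i$. A realization is *admissible* if
$$A_i\quad\text{and}\quad\mathcal A_i=\begin{bmatrix}A&BK_i\\L_iC&A_i+B_iK_i\end{bmatrix}$$
are stable. These are the assumptions of Lu and Mo (2022c). The fallback is always admissible. We write $J^{(i)}$ for the cost of controller $i$ acting alone.

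Put $d=u_1-u_0$ and $\delta=u-u_0$. Outside a dwell period, the strategy applies $u_1(k)$ if $\|d(k)\|<M$. Otherwise it *triggers* and applies $u_0$ at times $k,\dots,k+t-1$. In particular, $\|\delta(k)\|\le M$.

For a given fallback realization and given $M,t$, define
$$\bar J=\sup_{\text{primaries (1)}}\ \sup_{T\ge1}J_T,\qquad \bar J_\infty=\sup_{\text{admissible primaries}}J.$$
Our main safety measure is $\bar J$. The safety proof of Lu and Mo is likewise uniform in the horizon, since it bounds each expected stage cost. The measure $\bar J_\infty\le\bar J$ is a weaker alternative.

Let $J^\star$ be the optimal cost among strictly causal controllers. Fix a fallback law with $\Delta:=J^{(0)}-J^\star>0$. A *design* consists of an admissible realization of this law, an admissible realization of the optimal law as the primary, and parameters $M>0$, $t\ge1$. We study
$$\mathcal L(S)=\inf\{J-J^\star:\ \text{designs with }\bar J\le S\}.\tag{2}$$
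Every part of the design, including the controller orders, may depend on $S$.

Let $P$ and $K$ be the control Riccati solution and the optimal gain, and put $H=R+B^\top PB$. Let $L$ and $\Pi$ be the steady-state Kalman predictor gain and error covariance. We adopt the usual convention $x(0)\sim\mathcal N(0,\Pi)$, independent of the noises. Set
$$\hat x(k+1)=A\hat x(k)+Bu(k)+L(y(k)-C\hat x(k)),\qquad\hat x(0)=0.$$
With $\Sigma=C\Pi C^\top+V$, the innovations $\nu=\Sigma^{-1/2}(y-C\hat x)$ are i.i.d. standard Gaussian and do not depend on the inputs. Writing $\tilde u=H^{1/2}(u-K\hat x)$, completion of squares gives
$$J_T=J^\star+\frac1T\sum_{k<T}\mathbb E\|\tilde u(k)\|^2-\frac1T\mathbb E\big[\hat x(T)^\top P\hat x(T)\big].\tag{3}$$

The pair $(\hat x,z_0)$ has state matrix $\mathcal A_0$ and is driven by $(\delta,\nu)$. Hence the last term of (3) is $\mathcal O(1/T)$, uniformly over inputs with $\|\delta\|\le M$. For the same reason,
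$$\tilde u=f\delta+q\nu\tag{4}$$
for stable filters $f,q$. We write $g=-f^{-1}q$.

Conversely, given $q$ and a minimal realization $(A_f,B_f,C_f,H^{1/2})$ of $f$, we propose the controllers
$$\begin{aligned}\zeta(k+1)&=A_f\zeta(k)+B_f(u(k)-u_0(k)),\\ u_0&=K\hat x+H^{-1/2}(C_f\zeta+q\nu),\\ u_1&=u_0+g\nu.\end{aligned}\tag{5}$$

**Lemma 1.**

1. In (4), $f$ is bistable, $f_0=H^{1/2}$ and $q_0=0$. The fallback law and $q$ determine each other. Moreover, $\Delta=\sum_j\|q_j\|_F^2$ and $q_1=H^{1/2}(K_0L_0-KL)\Sigma^{1/2}$.
2. Let $f$ be bistable with $f_0=H^{1/2}$, and let $q$ be stable with $q_0=0$. Then (5) gives an admissible fallback satisfying (4) and an admissible primary with the optimal law.
3. Any finite-dimensional, strictly causal linear system from $(\delta,\nu)$ to $d$, started at rest, defines a primary $u_1=u_0+d$ of the form (1). It can be taken admissible if $d$ is a stable filter of $\nu$ alone.

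Thus the fallback law fixes $q$, while $f$ is free. We call (5) with $f=H^{1/2}$ the *Youla realization*. Its primary is simply $u_1=K\hat x$.

## 3. Theoretical Results

### 3.1 Tight bounds on the worst-case cost

Define the amplitude-to-power gain of a filter by
$$\Gamma_T(f)=\max_{\|s(k)\|\le1}\frac1T\sum_{k<T}\|(fs)(k)\|^2,\qquad\Gamma(f)=\sup_T\Gamma_T(f).$$

**Lemma 2.** If $\sum_j\|f_j\|<\infty$, then
$$\Gamma(f)=\lim_{T\to\infty}\Gamma_T(f)=\sup_s\mathbb E\|(fs)(0)\|^2,$$
where $s$ ranges over stationary processes in the unit ball, and
$$\sup_j\|f_j\|^2\le\Gamma(f)\le\max_\omega\|f(e^{i\omega})\|^2.$$
For arbitrary filters, $\Gamma$ is lower semicontinuous under coefficientwise convergence, and $\Gamma(f^\rho)\le\Gamma(f)$ for $0<\rho<1$.

**Theorem 3.** For every admissible fallback, every $M>0$ and every $t\ge1$, with $\Gamma=\Gamma(f)$,
$$J^{(0)}+\Gamma M^2\ \le\ \bar J\ \le\ J^{(0)}+\Gamma M^2+2M\sqrt{\Gamma\Delta},\tag{6}$$
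and
$$\bar J_\infty\ge J^{(0)}+\Gamma M^2/7.\tag{7}$$

The quadratic growth in the safety theorem of Lu and Mo therefore cannot be reduced by any choice of dwell time, even if the primary is known to be admissible.

### 3.2 Tight bounds on the performance loss

The first estimate does not require the primary to be optimal. Suppose both controllers are admissible, and let $r=u_1-u$. By linearity,
$$d=d^\circ+hr,$$
where $h$ is stable and $d^\circ$ is the Gaussian discrepancy when the primary acts alone. Let $\sigma^2$ be the norm of the limiting covariance of $d^\circ$.

**Lemma 4.** If $\sigma>0$, $\eta:=\sum_j\|h_j\|<1$ and $t=1$, then as $M\to\infty$,
$$|J-J^{(1)}|\le\exp\Big(-\big((1-\eta)^2-o(1)\big)\frac{M^2}{2\sigma^2}\Big).$$

For the controllers (5), $d=g\nu$ whatever input is applied. In that case $\eta=0$ and $\sigma^2=\|\sum_jg_jg_j^\top\|$.

The second estimate involves only finitely many coefficients of $f$. This is what lets us treat realizations that vary with $S$.

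**Lemma 5.** Let $\ell\ge1$ and $\sigma_\ell^2=\|\sum_{j\le\ell}g_jg_j^\top\|$. Every strictly causal output feedback policy with $\|\delta(k)\|\le M$ satisfies
$$J-J^\star\ge\frac{\mathbb P(\sigma_\ell Z\ge M+1)}{\ell\sum_{j<\ell}\|(f^{-1})_j\|^2}.$$

Now let $m=1$, and put $\phi(\omega)=\|q(e^{i\omega})\|^2/(2\pi)$, so that $\int\phi=\Delta$. Let $\mathcal M$ be the set of spectral measures of stationary processes with values in $[-1,1]$, normalized by $\mathbb E[s(k)s(0)]=\int e^{ik\omega}d\mu$. This set is convex and weakly compact, being a continuous affine image of the shift-invariant laws on $[-1,1]^{\mathbb Z}$. Write $\mu'$ for the density of the absolutely continuous part of $\mu$, and define
$$\Lambda=\max_{\mu\in\mathcal M}\Big(\int\sqrt{\phi(\omega)\mu'(\omega)}\,d\omega\Big)^2.\tag{8}$$
Appendix F shows that the maximum is attained. Our main result is the following.

**Theorem 6.** If $m=1$ and $\Delta>0$, then
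$$\lim_{S\to\infty}-\frac1S\log\mathcal L(S)=\frac1{2\Lambda}.$$
Every smaller exponent is achieved by (5) with a fixed polynomial $f$ and $t=1$. If $\bar J_\infty$ replaces $\bar J$ in (2), the lower and upper limits lie in $[1/(2\Lambda),\,7/(2\Lambda)]$.

The next theorem locates $\Lambda$ without solving (8).

**Theorem 7.** Let $m=1$ and $\Delta>0$.

1. One has $8\Delta/\pi^2\le\Lambda\le\Delta$. Consequently,
$$\frac1{2\Delta}\le\lim_{S\to\infty}-\frac1S\log\mathcal L(S)\le\frac{\pi^2}{16\Delta}.$$
2. The Youla realization has exponent $1/(2\Delta)$. This is optimal if and only if $\phi/\Delta$ is the spectral density of a stationary $\pm1$-valued process.
3. For every single-input plant and every $\Delta>0$, some fallback law has $\Lambda=\Delta$, and others have $\Lambda$ arbitrarily close to $8\Delta/\pi^2$.

No design therefore improves on the Youla exponent by more than the factor $\pi^2/8<1.234$. Nor is an exact model needed to come close to the optimum.

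**Corollary 8.** Fix a nominal single-input plant, a fallback law with $\Delta>0$, and $\varepsilon\in(0,1)$. There are fixed controllers (5) and a neighborhood of $(A,B,C,W,V)$ such that, on each plant in the neighborhood and with $t=1$,
$$|J-J^{(1)}|\le\exp\big(-(1-\varepsilon)\bar J/(2\Lambda)\big)$$
for all large $M$. Here $\Lambda$ belongs to the nominal plant and the costs to the actual one.

### 3.3 Several inputs

**Theorem 9.** Let $m\ge2$ and $K_0L_0\ne KL$, that is, let the fallback and optimal laws have different first Markov parameters. Then
$$\limsup_{S\to\infty}-\frac1S\log\mathcal L(S)\le\frac{m+1}{2\Delta}.$$
If the plant, cost and fallback consist of $m$ independent copies of a single-input problem, the lower limit is at least $m/(2\Delta)$.

**Remark 10.** These limits concern the threshold strategy. They make no claim about supervisors that abandon the constraint $\|u-u_0\|\le M$.

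## 4. Analytical Example

Take the scalar plant with $A=a\in(0,1)$ and $B=C=Q=R=W=V=1$, and let the fallback law be zero.

### 4.1 The zero realization

Lu and Mo (2022c) use $u_0\equiv0$ in their simulation. For our plant, this choice gives
$$f(\lambda)=H^{1/2}\Big(1-\frac{K\lambda}{1-a\lambda}\Big),$$
and $\sigma^2=\sum_jg_j^2$ is the variance of the optimal input. By Theorem 3 and Lemma 5, the exponent available with this realization is at most $1/(2\Gamma\sigma^2)$. A constant input shows that $\Gamma\ge f(1)^2$.

As $a\to1$, the quantities $H,K,\sigma^2,J^\star$ have finite nonzero limits, while $\Delta=(1-a^2)^{-1}-J^\star$. Thus $f(1)^2$ has order $\Delta^2$, and the exponent is $\mathcal O(\Delta^{-2})$ however $t$ is chosen.

### 4.2 The Youla realization

Now realize the same zero law by (5), with $f=H^{1/2}$ and $t=1$. Then $\tilde u=q\nu$ at triggers and $\tilde u=0$ otherwise. With $\beta=M\sqrt{H/\Delta}$, equations (3) and (6) give
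$$J-J^\star=\Delta\,\mathbb E\big[Z^2\mathbf 1_{\{|Z|\ge\beta\}}\big],\qquad\bar J-J^\star\le\Delta(1+\beta)^2.\tag{9}$$
The exponent is $1/(2\Delta)$, which is larger by a factor at least of order $\Delta$.

Formula (9) holds on every single-input plant. For instance, $\beta=4$ limits the worst-case excess cost to $25\Delta$ and gives up less than $0.12\%$ of the optimal controller's advantage over the fallback.

## 5. Conclusion

For single-input plants and an optimal primary, the best safety–efficiency exponent of threshold switching is $1/(2\Lambda)$. Up to the sharp factor $\pi^2/8$, it depends only on the excess cost of the fallback. The dependence on order and conditioning in earlier bounds can therefore be removed. Two questions remain open: the exact exponent for several inputs, and whether the factor 7 for $\bar J_\infty$ can be replaced by 1.

## References

Briët, J., de Oliveira Filho, F.M., and Vallentin, F. (2010). The positive semidefinite Grothendieck problem with rank constraint. *ICALP*.

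Chekan, J.A., Etesami, S.R., and Langbort, C. (2026). Regret-guaranteed safe switching: LQR setting with unknown dynamics. arXiv:2606.22223.

Costas, J.P. (1952). Coding with linear systems. *Proc. IRE*, 40.

Hespanha, J.P. and Morse, A.S. (2002). Switching between stabilizing controllers. *Automatica*, 38(11).

Kothare, M.V., Campo, P.J., Morari, M., and Nett, C.N. (1994). A unified framework for the study of anti-windup designs. *Automatica*, 30(12).

Lachièze-Rey, R. (2013). The convex class of realisable unit covariances. arXiv:1301.4402.

Lu, Y. and Mo, Y. (2022a). Ensuring the safety of uncertified linear state-feedback controllers via switching. arXiv:2205.08817.

Lu, Y. and Mo, Y. (2022b). Safe and efficient switching mechanism design for uncertified linear controller. arXiv:2210.14595.

Lu, Y. and Mo, Y. (2022c). Safe and efficient switching controller design for partially observed linear-Gaussian systems. arXiv:2212.04140.

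McMillan, B. (1955). History of a problem. *J. Soc. Ind. Appl. Math.*, 3(3).

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*, 8(1).

Sun, H. and Jadbabaie, A. (2026). Online learning for supervisory switching control. arXiv:2603.14762.

Wang, F. and Janson, L. (2021). Exact asymptotics for linear quadratic adaptive control. *J. Mach. Learn. Res.*, 22(265).

Wintz, P., Sanfelice, R., and Hespanha, J. (2022). Global asymptotic stability of nonlinear systems while exploiting properties of uncertified feedback controllers via opportunistic switching. *American Control Conference*.

## Appendix A. Proof of Lemma 1

1\. The identities $f_0=H^{1/2}$ and $q_0=0$ follow from $\tilde u=H^{1/2}(\delta+K_0z_0-K\hat x)$. To compute $f^{-1}$, set $\nu=0$ and $u=K\hat x+H^{-1/2}\tilde u$. The state matrix of $(\hat x,z_0)$ is then block triangular with diagonal blocks $A+BK$ and $A_0$, so $f^{-1}$ is stable.

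Now set $\delta=0$. The law determines the map $\nu\mapsto\tilde u$, which is $q$. Conversely, $q$ determines the maps $\nu\mapsto u$ and $\nu\mapsto y$. The latter is causally invertible, so the law is determined. The formula for $\Delta$ follows from (3). The formula for $q_1$ follows from $u(1)=K_0L_0y(0)$ and $\hat x(1)=Ly(0)$.

2\. In (5), $\tilde u=H^{1/2}\delta+C_f\zeta+q\nu$, which is (4). Realize $q$ minimally, with state matrix $A_q$. With $(u,y)$ as inputs, the fallback's state matrix is block triangular with blocks
$$A-LC,\qquad A_q,\qquad A_f-B_fH^{-1/2}C_f.$$
The last is the state matrix of a minimal realization of $f^{-1}$. With $u=u_0$ and $x-\hat x$ in place of $x$, the closed loop is block triangular with blocks $A-LC$, $A_q$, $A_f$ and $A+BK$. All these matrices are stable.

The primary is admissible by part 3. When it acts alone, $\tilde u=(fg+q)\nu=0$, so its law is optimal.

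3\. The primary computes $\delta$ and $\nu$ from $(u,y)$ by running copies of the fallback and the Kalman predictor. Suppose $d$ is a stable filter of $\nu$, with stable state matrix $A_d$. Then $A_1$ is block triangular with blocks $A_0$, $A-LC$, $A_d$. Likewise, $\mathcal A_1$ is similar to a block triangular matrix with blocks $A-LC$, $A_d$, $\mathcal A_0$. ∎

## Appendix B. Proof of Lemma 2

Let $\Gamma^{\rm s}$ be the supremum over stationary processes. Deleting the negative-time values of such a process changes the output at time $k$ by at most $\sum_{j>k}\|f_j\|$. Hence $\liminf_T\Gamma_T\ge\Gamma^{\rm s}$.

Conversely, concatenate copies of a maximizer for $\Gamma_T$, multiply them by independent fair signs, and apply a uniform shift in $\{0,\dots,T-1\}$. The result is stationary. Cross terms between copies vanish, so its output power is at least $\Gamma_T$. This proves the equalities.

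Independent signs times a fixed unit vector give $\Gamma\ge\|f_j\|^2$. Parseval's identity gives the upper bound.

Each $\Gamma_T$ is continuous in $f_0,\dots,f_{T-1}$, so $\Gamma$ is lower semicontinuous. Finally, let $\tau$ be the symmetric $\pm1$ Markov chain with $\mathbb E[\tau(k)\tau(j)]=\rho^{|k-j|}$. For deterministic $s$,
$$(f^\rho s)(k)=\mathbb E\big[\tau(k)\,(f(\tau s))(k)\big],$$
where $\tau s$ is the pointwise product. Jensen's inequality gives $\Gamma_T(f^\rho)\le\Gamma_T(f)$. ∎

## Appendix C. Proof of Theorem 3

By (3), (4) and Minkowski's inequality, $J_T\le J^\star+(\sqrt\Delta+M\sqrt\Gamma)^2$. This is the upper bound in (6).

For each lower bound, we use Lemma 1 to build two primaries that differ only in the sign with which the first innovation component $\nu_1$ enters. The switching rule depends only on $\|d\|$, so they produce opposite signals $\delta$. Averaging their costs removes the cross term in (4). One of the two therefore satisfies
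$$J_T\ge J^{(0)}+\frac1T\sum_{k<T}\mathbb E\|(f\delta)(k)\|^2-o(1),\tag{10}$$
where $o(1)$ is uniform in the primary as $T\to\infty$.

**Lower bound in (6).** Fix $\theta>1$ with $\theta^{2t}<2$, a unit vector $a\in\mathbb R^m$, and a maximizer $s(0),\dots,s(N-1)$ for $\Gamma_N$. Extend $s$ by zero. Put $N'=N+2t$ and $b=a^\top(d-\delta)$, and define, from rest,
$$\begin{aligned}d(k)&=a\chi(k)+\theta^{-3}\sum_{j=0}^{N-1}s(j)\,b(k-t-j),\\ \chi(k+1)&=\theta\big(\chi(k)-b(k)\big)+\tfrac12b(k-N')\pm\nu_1(k)/T.\end{aligned}\tag{11}$$
The scalar $\chi$ grows until it causes a trigger. The rejected value then sets the amplitude at which $s$ is played.

Work on the event $\max_{k<T}|\nu_1(k)|/T\le\varepsilon$, whose probability tends to one. Here $\varepsilon$ is fixed and small in terms of $M,\theta,N,t$. Constants in $\mathcal O(\varepsilon)$ do not depend on $T$ or on the cycle considered.

Call a trigger at time $\tau$ *clean* if $M\le|\chi(\tau)|\le\theta^2M$ and $b$ vanishes on $[\tau-N',\tau-1]$. We show that the trigger following a clean one is clean. Shift time so that $\tau=0$.

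- **Times $0\le k<t$.** The delayed terms in (11) vanish and $\delta(k)=0$. Thus $b(k)=\chi(k)$ and $|\chi(k+1)|\le\varepsilon$.
- **Times $t\le k\le N'$.** By induction, $\chi(k)=\mathcal O(\varepsilon)$ and
$$d(k)=\theta^{-3}\chi(0)s(k-t)+\mathcal O(\varepsilon).\tag{12}$$
The norm is at most $M/\theta+\mathcal O(\varepsilon)<M$. Hence $\delta(k)=d(k)$ and $b(k)=0$, which continues the induction.
- **Times $k>N'$, up to the next trigger.** The sum in (11) vanishes, so $d=a\chi$. We have $\chi(N'+1)=\chi(0)/2+\mathcal O(\varepsilon)$, and then $|\chi(k+1)-\theta\chi(k)|\le2\varepsilon$ before the trigger. Thus $|\chi|$ grows at each step by a factor in $[\theta^{1/2},\theta^2]$.

Since $\theta^{2t}<2$, the next trigger occurs no earlier than $N'+1+t$. It occurs no later than $N+c$, where $c$ depends only on $\theta$ and $t$. At that time $M\le|\chi|\le\theta^2M$, and $b$ has vanished since time $t$. The trigger is therefore clean.

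Before the first trigger, $d=a\chi$ and $\chi(k+1)=\theta\chi(k)\pm\nu_1(k)/T$, so the first trigger is also clean. This linear recursion has a Gaussian solution with standard deviation at least $\theta^{k-1}/T$. The first trigger thus occurs by time $\lceil\sqrt T\rceil$ with probability tending to one.

By (12), the $\ell_2$ norm of $f\delta$ over the steps $t,\dots,t+N-1$ of each complete cycle is at least
$$\theta^{-3}M\sqrt{N\Gamma_N}-M\sum_jj\|f_j\|-\mathcal O(\varepsilon).$$
The middle term bounds the response to earlier inputs. There are at least $(1-o(1))T/(N+c)$ complete cycles. Substitute in (10), and take the limits $T\to\infty$, $\varepsilon\to0$, $N\to\infty$ and $\theta\to1$ in that order. Lemma 2 gives $\bar J\ge J^{(0)}+\Gamma M^2$.

**Proof of (7).** Fix $\omega\in(0,\pi)$ and a complex unit vector $a$ with $\|f(e^{-i\omega})a\|=\|f(e^{-i\omega})\|$. For $0<\rho<1$, take the admissible primaries
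$$d=\operatorname{Re}(a\chi),\qquad\chi(k+1)=\rho e^{i\omega}\chi(k)\pm M\sqrt{(1-\rho^2)/2}\;\nu_1(k).$$
Let $k\to\infty$ and then $\rho\to1$. We have $\mathbb E|\chi(k)|^2\to M^2/2$ and $\mathbb E\chi(k)^2\to0$. Each fixed window $(\chi(k-j))_{j\le N+t}$ therefore converges in law to $(e^{-ij\omega}\chi_*)_{j\le N+t}$, where $\chi_*$ is circular Gaussian with $\mathbb E|\chi_*|^2=M^2/2$.

If $|\chi|<M$ throughout the window, then $\delta=d$ on $[k-N,k]$. Earlier inputs contribute at most $M\sum_{j>N}\|f_j\|$ to $(f\delta)(k)$. Letting $N\to\infty$, we obtain
$$\begin{aligned}\liminf_{\rho\to1}\liminf_{k\to\infty}\mathbb E\|(f\delta)(k)\|^2&\ge\tfrac12\|f(e^{-i\omega})\|^2\,\mathbb E\big[|\chi_*|^2\mathbf 1_{\{|\chi_*|<M\}}\big]\\&=\frac{1-3e^{-2}}4\|f(e^{-i\omega})\|^2M^2.\end{aligned}$$
The constant exceeds $1/7$. These two primaries do not depend on $T$, so one of them satisfies (10) for infinitely many $T$. Take the supremum over $\omega$ and apply Lemma 2. ∎

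## Appendix D. Proof of Lemma 4

Driven by $\delta$ and the noises, the state $(x,z_0,z_1)$ has a block triangular state matrix with blocks $\mathcal A_0$ and $A_1$. Each of its moments is therefore bounded in time. In particular, $R_\alpha:=\limsup_k\|r(k)\|_{L^\alpha}$ is finite for $\alpha\ge1$.

Fix $\kappa\in(\eta,1)$. Since $t=1$, we have $r=d\,\mathbf 1_{\{\|d\|\ge M\}}$. Thus
$$\kappa\|r\|\le\big(\|d\|-(1-\kappa)M\big)_+\le\big(\|d^\circ\|-(1-\kappa)M\big)_++\|hr\|.$$
Minkowski's inequality and the Gaussian tail bound give
$$(\kappa-\eta)R_\alpha\le\exp\Big(-\big((1-\kappa)^2-o(1)\big)\frac{M^2}{2\alpha\sigma^2}\Big).$$

The pair $(x,u)$ differs from its unswitched Gaussian counterpart by a stable filter of $r$. For $\alpha>1$, Hölder's inequality therefore gives
$$|J-J^{(1)}|\le C_\alpha R_\alpha+C'R_2^2,$$
with constants independent of $M$. Let $M\to\infty$, and then $\alpha\downarrow1$ and $\kappa\downarrow\eta$. ∎

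## Appendix E. Proof of Lemma 5

Let $a$ be a unit top eigenvector of $\sum_{j\le\ell}g_jg_j^\top$. By (4), $\delta=f^{-1}\tilde u+g\nu$. For $k\ge\ell$, write
$$a^\top\delta(k)=\sum_{j<\ell}a^\top(f^{-1})_j\tilde u(k-j)+\sum_{j=1}^{\ell}a^\top g_j\nu(k-j)+\beta.$$
By strict causality, $\beta$ depends only on $\nu(0),\dots,\nu(k-\ell-1)$. The second sum is independent of $\beta$ and is distributed as $\sigma_\ell Z$.

By symmetry, the last two terms together have modulus at least $M+1$ with probability at least $\mathbb P(\sigma_\ell Z\ge M+1)$. On that event, the first sum has modulus at least one. Cauchy–Schwarz yields
$$\sum_{j<\ell}\|(f^{-1})_j\|^2\cdot\sum_{j<\ell}\mathbb E\|\tilde u(k-j)\|^2\ge\mathbb P(\sigma_\ell Z\ge M+1).$$
Average over $k$ and use (3). ∎

## Appendix F. Proofs of Theorem 6 and Corollary 8

**Step 1: a minimax identity.** Let $\psi$ range over the continuous, positive, even functions on the circle. We claim that
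$$\inf_\psi\Big(\max_{\mu\in\mathcal M}\int\psi\,d\mu\Big)\int\frac\phi\psi=\Lambda.\tag{13}$$
Optimizing over the scale of $\psi$ shows that the square root of the left side is
$$\inf_\psi\max_\mu\frac12\Big(\int\psi\,d\mu+\int\frac\phi\psi\Big).$$
This functional is convex and continuous in $\psi$, and affine and continuous in $\mu$. Both domains are convex, and $\mathcal M$ is compact. Under these conditions, Sion's (1958) theorem allows the two operations to be exchanged. The outer maximum is attained because an infimum of continuous functions is upper semicontinuous.

For fixed $\mu$, the infimum is at least $\int\sqrt{\phi\mu'}$ by the arithmetic–geometric mean inequality. For the reverse inequality, put $\psi=\varepsilon$ on a symmetric null set carrying the singular part of $\mu$, and
$$\psi=\varepsilon+\sqrt{(\phi+\varepsilon)/(\mu'+\varepsilon)}$$
elsewhere. The functional is then at most $\varepsilon+\int\sqrt{(\phi+\varepsilon)(\mu'+\varepsilon)}$. This $\psi$ is bounded above and away from zero. It can be approximated in $L^1(d\mu+d\omega)$ by continuous even functions with the same bounds. Letting $\varepsilon\to0$ proves (13).

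**Step 2: achievability.** Fix $f$, use (5) with $t=1$, and choose $M$ so that the upper bound in (6) equals $S$. Then $M^2\sim S/\Gamma(f)$. By Lemma 4, this design achieves the exponent
$$\frac1{2\Gamma(f)\sigma^2},\qquad\sigma^2=\Big\|\sum_jg_jg_j^\top\Big\|.\tag{14}$$
This holds for every $m$.

For $m=1$, Lemma 2 shows that $\Gamma(f)\sigma^2$ is the product in (13) at $\psi=|f(e^{i\omega})|^2$. By the Weierstrass and Fejér–Riesz theorems, every $\psi$ is a uniform limit of such functions, with $f$ a real polynomial without zeros in the closed unit disc. Rescaling to $f_0=H^{1/2}$ leaves the product unchanged. Hence (14) can be made arbitrarily close to $1/(2\Lambda)$.

**Step 3: setting up the converse.** Take $S_n\to\infty$ and arbitrary designs with $\bar J\le S_n$. Denote their filters, gains, thresholds and losses by $f^{[n]}$, $\Gamma^{[n]}$, $M_n$ and $D_n$. Theorem 3 gives
$$\Gamma^{[n]}M_n^2\le S_n.\tag{15}$$
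Pass to a subsequence on which $-S_n^{-1}\log D_n$ tends to its upper limit $E$, and $\Gamma^{[n]}\to\Gamma_*\in[\|H\|,\infty]$. Steps 4 and 5 assume only that $m=1$ or $q_1\ne0$.

**Step 4: unbounded gains.** Suppose $\Gamma_*=\infty$, and let $\ell$ be the first index with $q_\ell\ne0$. We claim that $f^{[n]}_j/\sqrt{\Gamma^{[n]}}\to0$ for $j<\ell$.

For $\ell=1$, this holds because $f_0^{[n]}$ is fixed. For $m=1$, the functions $f^{[n]}/\sqrt{\Gamma^{[n]}}$ have coefficients bounded by one, have no zeros in the unit disc, and tend to zero at the origin. By the theorems of Montel and Hurwitz, they tend to zero locally uniformly. This proves the claim.

By (15), $b_n:=M_n\sum_{j<\ell}\|f_j^{[n]}\|=o(\sqrt{S_n})$. In (4), $\tilde u(k)$ is the sum of $q_\ell\nu(k-\ell)$, a function of earlier innovations, and a term of norm at most $b_n$. As in Appendix E,
$$D_n\ge\mathbb P(\|q_\ell\|Z\ge b_n+1)=e^{-o(S_n)}.$$
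Hence $E\le0$ in this case.

**Step 5: bounded gains.** Suppose $\Gamma_*<\infty$. By Lemma 2, a further subsequence converges coefficientwise to a filter $f$ with bounded coefficients, $f_0=H^{1/2}$ and $\Gamma(f)\le\Gamma_*$. This limit need not be rational or stable.

Define $g=-f^{-1}q$ as a formal series. Each coefficient of $(f^{[n]})^{-1}$ converges to the corresponding coefficient of $f^{-1}$. For every fixed $\ell$ with $\sigma_\ell>0$, Lemma 5 and (15) therefore give $E\le1/(2\Gamma_*\sigma_\ell^2)$. Letting $\ell\to\infty$, we obtain
$$E\le\frac1{2\Gamma(f)\sigma^2},\qquad\sigma^2:=\sup_\ell\sigma_\ell^2>0.\tag{16}$$
If $\sigma=\infty$, then $E\le0$. Otherwise, for $\rho<1$, the filters $f^\rho$ and $g^\rho$ are summable and satisfy
$$f^\rho g^\rho=-q^\rho,\qquad\Gamma(f^\rho)\le\Gamma(f),\qquad\sum_j\rho^{2j}g_jg_j^\top\preceq\sigma^2I.\tag{17}$$

**Step 6: conclusion for $m=1$.** For every $\mu\in\mathcal M$, Lemma 2, (17) and Cauchy–Schwarz give
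$$\Gamma(f)\sigma^2\ge\int|f^\rho|^2\mu'\cdot\int\frac{\|g^\rho\|^2}{2\pi}\ge\Big(\int\sqrt{\frac{\|q^\rho\|^2}{2\pi}\,\mu'}\Big)^2.$$
As $\rho\to1$, $q^\rho\to q$ uniformly on the circle. Hence $\Gamma(f)\sigma^2\ge\Lambda$, and $E\le1/(2\Lambda)$.

If $\bar J_\infty$ replaces $\bar J$, Step 2 still applies because $\bar J_\infty\le\bar J$. By (7), inequality (15) holds with $7S_n$ on the right, which gives $E\le7/(2\Lambda)$. This proves Theorem 6.

**Corollary 8.** Choose $f$ so that (14) exceeds $(1-\varepsilon)/(2\Lambda)$, and freeze the controllers (5). They remain admissible on nearby plants. On each such plant, Theorem 3 and Lemma 4 give the exponent $(1-\eta)^2/(2\Gamma\sigma^2)$ with respect to $\bar J$.

Riccati solutions depend continuously on the plant. So do stationary covariances and, in the $\ell_1$ norm, impulse responses of stable state-space systems. Since $\sqrt\Gamma$ is a seminorm bounded by the $\ell_1$ norm, $\eta$, $\Gamma$ and $\sigma$ are all continuous. At the nominal plant $\eta=0$, so the strict inequality persists in a neighborhood. ∎

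## Appendix G. Proof of Theorem 7

1\. Each $\mu\in\mathcal M$ has mass at most one, so Cauchy–Schwarz gives $\Lambda\le\Delta$.

For the lower bound, let $\Omega$ have density $\phi/\Delta$, let $\Theta$ be an independent uniform phase, and put $s(k)=\operatorname{sign}\cos(\Omega k+\Theta)$. Conditionally on $\Omega$, the harmonics of this square wave are uncorrelated, and the fundamental has amplitude $4/\pi$. The conditional spectral measure thus has mass at least $4/\pi^2$ at each of $\pm\Omega$. Averaging over $\Omega$ and using that $\phi$ is even gives $\mu'\ge8\phi/(\pi^2\Delta)$. Hence $\Lambda\ge8\Delta/\pi^2$.

2\. For $f=H^{1/2}$, we have $\Gamma=H$ and $\sigma^2=\Delta/H$. By (14), Theorem 3 and Lemma 5, the exponent is $1/(2\Delta)$.

Equality $\Lambda=\Delta$ holds exactly when some $\mu\in\mathcal M$ has $\mu'=\phi/\Delta$. Such a measure has mass one and no singular part. A process in $[-1,1]$ has unit power exactly when it takes the values $\pm1$.

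3\. By Lemma 1, every stable $q$ with $q_0=0$ comes from a fallback law. For $q=\sqrt\Delta\,\lambda\,[1\ 0\cdots0]$, the density $\phi$ is constant, and independent signs give $\Lambda=\Delta$.

For the other extreme, fix $\omega_0\in(0,\pi)$ with $\omega_0/\pi$ irrational. Take
$$q(\lambda)=\frac{c_\rho\lambda}{1-2\rho\lambda\cos\omega_0+\rho^2\lambda^2}\,[1\ 0\cdots0],$$
where $c_\rho$ is chosen so that $\int\phi=\Delta$. For any closed neighborhood $U$ of $\{\pm\omega_0\}$, Cauchy–Schwarz on $U$ and on its complement gives
$$\sqrt\Lambda\le\Big(\Delta\max_{\mu\in\mathcal M}\mu(U)\Big)^{1/2}+\Big(\int_{U^c}\phi\Big)^{1/2}.$$
The last term vanishes as $\rho\to1$. By compactness of $\mathcal M$ and the portmanteau theorem, $\max_\mu\mu(U)$ decreases to $\max_\mu\mu(\{\pm\omega_0\})$ as $U$ shrinks.

Finally, equidistribution of $k\omega_0$, which is uniform in the phase, gives
$$\mu(\{\omega_0\})=\lim_{T\to\infty}\mathbb E\Big|\frac1T\sum_{k<T}s(k)e^{-ik\omega_0}\Big|^2\le\lim_{T\to\infty}\Big(\max_\vartheta\frac1T\sum_{k<T}|\cos(k\omega_0+\vartheta)|\Big)^2=\frac4{\pi^2}.$$
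The same bound holds at $-\omega_0$. Together with part 1, this shows that $\Lambda/\Delta\to8/\pi^2$. ∎

## Appendix H. Proof of Theorem 9

By Lemma 1, $q_1\ne0$, so Steps 3–5 of Appendix F apply. In view of (16), it suffices to deduce $\Gamma(f)\sigma^2\ge\Delta/(m+1)$ from (17).

Extend $\nu$ to a stationary process. Let $X=g^\rho\nu+\nu'$, where $\nu'$ is independent white Gaussian noise chosen so that $X(k)\sim\mathcal N(0,\sigma^2I_m)$. This is possible by (17). Put $s=X/\|X\|$ and $c=\kappa_m/(m\sigma)$, where $\kappa_m$ is the mean norm of a standard Gaussian vector in $\mathbb R^m$.

By rotational symmetry, $s(k)-cX(k)$ is centered and uncorrelated with $X(k)$. Each $X(j)$ is a linear function of $X(k)$ plus an independent Gaussian vector. Hence $s(k)-cX(k)$ is uncorrelated with every $X(j)$. Lemma 2 now gives
$$\Gamma(f)\ge\mathbb E\|(f^\rho s)(0)\|^2\ge c^2\,\mathbb E\|(f^\rho X)(0)\|^2\ge c^2\sum_j\rho^{2j}\|q_j\|_F^2.$$
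The identity $\kappa_m\kappa_{m+1}=m$ and the bound $\kappa_{m+1}^2\le m+1$ imply $c^2\ge1/((m+1)\sigma^2)$. Letting $\rho\to1$ proves the upper bound.

For $m$ independent copies, $H$ is a multiple of the identity. The Youla realization then has $\Gamma=\|H\|$ and $\sigma^2=\Delta/(m\|H\|)$, so (14) equals $m/(2\Delta)$. ∎
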